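# Eigenvalue Clusters Set the Limits of Transfer in Gaussian Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In functional linear regression, the similarity of a source slope to a target slope can be measured by the $\ell_1$ norm of their difference in the eigenbasis of the covariates. This basis is unknown, and close eigenvalues make it hard to learn. We study how this limits transfer under posterior drift, with Gaussian data and a source size between the target size $n$ and a fixed power of $n$. For every eigenvalue sequence of order $k^{-\alpha}$, with no spacing condition, and for sufficiently smooth target slopes, we determine the minimax risk of slope estimation within a factor of order $\sqrt{\log n}$. The answer is an explicit function of the sizes of the eigenvalue clusters that the observed curves cannot resolve. One estimator attains the upper bound without knowing the individual eigenvalues or the size of the contrast. In this model, the rate of Hu and Lin (2024) can be improved polynomially when the eigenvalues are well spaced. For some spectra with distinct eigenvalues, it cannot be improved at any contrast level. For such spectra, unlabeled curves can reduce the minimax risk by a power of $n$.

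## 1 Introduction

Functional linear regression relates a scalar response to a random curve. Suppose that the covariance eigenvalues decay like $k^{-\alpha}$ and the slope coefficients like $k^{-\beta}$. Hall and Horowitz (2007) showed that the optimal squared $L^2$ error from $n$ observations is $n^{-r}$, where $r=(2\beta-1)/(\alpha+2\beta)$. Their principal component estimator is analyzed under a lower bound on eigenvalue spacings, which their ridge estimator does not need. In the one-sample problem, spacing can therefore be viewed as a technical convenience.

Several authors have studied how related samples help. Lin and Reimherr (2024) obtained minimax prediction rates for contrasts in a reproducing kernel Hilbert space. Jiao and McKeague (2025) transfer the shape of the slope, and Yang and Zhou (2026) use control variates in a prescribed basis. The work closest to ours is Hu and Lin (2024). They bound the $\ell_1$ norm of the contrast *in the covariance eigenbasis* by $h$ and assume $\lambda_k-\lambda_{k+1}\gtrsim k^{-\alpha-1}$. With $N$ source observations and tuning that depends on $h$, their estimator has error
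$$O_P\big(N^{-r}+h^2\wedge n^{-r}\big).\tag{1}$$
They give no lower bound.

Constraints of $\ell_1$ type in known coordinates are well understood (Donoho and Johnstone 1994; Li, Cai, and Li 2022). Silin and Fan (2022) threshold in the sample eigenbasis and prove optimality for fixed designs. Wahl (2021) gives lower bounds for principal subspaces under general spectra. None of these results determines the value of an $\ell_1$ constraint in a basis that the data only partly reveal.

In this paper, we answer that question for the contrast of Hu and Lin, one spectrum at a time. Given $M$ curves, we call $W$ consecutive eigenvalues a *cluster* if their relative spread is at most $\sqrt{W/M}\wedge1$. Inside a cluster, an eigenfunction can be turned through a fixed angle in exponentially many directions that the curves cannot reliably distinguish. A contrast carried by that single eigenfunction is then as hard to correct as a general $W$-dimensional vector. We show that this obstruction, together with the usual noise and truncation errors, accounts for the whole risk up to a factor $\sqrt{\log n}$.

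The main difficulty is the upper bound. Clusters may occur at many scales, and a large cluster can displace nearby sample eigenvalues by much more than their spacing. We therefore do not pair sample and population eigenfunctions. We bound their overlaps by a Cauchy profile whose center is left implicit. This profile is known for large random matrices (Ledoit and Péché 2011; Bun, Bouchaud, and Potters 2017). Related localization results for deformed Wigner matrices are due to von Soosten and Warzel (2019) and Benigni (2020). We need a version for covariance operators with no local regularity of the spectrum and no logarithmic loss, and we prove one.

Our contributions, all for the Gaussian model of Assumptions 1–4, are the following.

- We prove a minimax lower bound for each spectrum. Its transfer term persists even if the source slopes and all eigenvalues are revealed.
- We give an estimator that matches this bound within a factor of order $\sqrt{\log n}$, and within a constant when large clusters dominate the risk.
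- We show that the spacing exponent $\alpha+1$ can be relaxed to $3\alpha/2+\beta$, and no further, without a polynomial loss. We also construct spectra for which (1) is exactly the minimax rate.

**Notations.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$ or of a Euclidean space, and $(f\otimes g)x=\langle g,x\rangle f$. Operator and Hilbert–Schmidt norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$. The symbols $\wedge$ and $\vee$ denote minimum and maximum. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on the fixed parameters in the hypotheses. They never depend on sample sizes, on $h$, or on the particular spectrum.

## 2 Methodology Under Posterior Drift

### Models

We observe a target sample and $L$ source samples,
$$Y_i=\langle X_i,b\rangle+\epsilon_i\quad(i\le n),\qquad Y_i^{(l)}=\langle X_i^{(l)},w^{(l)}\rangle+\epsilon_i^{(l)}\quad(i\le n_l,\ l\le L).$$
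Put $N=\sum_l n_l$. We also allow $M-N\ge0$ curves without responses. The sampling scheme of Hu and Lin is the case $M=N$. All curves have the same covariance operator
$$K=\sum_k\lambda_k\,\phi_k\otimes\phi_k,\qquad \lambda_1\ge\lambda_2\ge\dots>0,$$
where $(\phi_k)$ is an unknown orthonormal basis.

### Contrast and Clusters

Write $b_k=\langle b,\phi_k\rangle$ and $\delta^{(l)}_k=\langle b-w^{(l)},\phi_k\rangle$. The contrast of source $l$ is $\sum_k|\delta_k^{(l)}|$.

A finite set $I$ of consecutive indices is a **cluster** if
$$\frac{\max_{k\in I}\lambda_k}{\min_{k\in I}\lambda_k}\le1+\sqrt{\frac{|I|}{M}\wedge1}.$$
Singletons are clusters. Let $W_k$ be the largest size of a cluster containing $k$. Define
$$t_k=k^{-\beta}\wedge\frac{k^{\alpha/2}}{\sqrt n},\qquad k_*=n^{1/(\alpha+2\beta)},\qquad t_*=k_*^{-\beta}.$$
Thus $t_k$ is the order of the uncertainty about $b_k$ left by smoothness and the target sample. The risk will be governed by
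$$\Psi(h)=\inf_{\theta>0}\Big\{h\theta+\sum_{k\ge1}t_k^2\,\mathbf 1\big(W_kt_k^2>\theta^2\big)\Big\}.\tag{2}$$

### Transfer Learning with a Blockwise Correction

Let $s=\lceil\log n\rceil$, $m_0=s\lceil k_*/s\rceil$ and $m=s\lceil N^{1/(\alpha+2\beta)}/s\rceil$. Split $\{1,\dots,m\}$ into consecutive blocks $B$ of length $s$. Put $k_B=\max B$, $t_B=t_{k_B}$ and $\tau_B=\kappa\sqrt s\,t_B$, where $\kappa$ is a large constant.

**Algorithm 1.**

*Input:* the target, source and unlabeled data.

Let $\hat K$ be the average of $X\otimes X$ over the $M$ source and unlabeled curves, with eigenpairs $(\hat\lambda_k,\hat\phi_k)$ in decreasing order. Let $\hat g=n^{-1}\sum_iY_iX_i$ and $\hat g^{\rm S}=N^{-1}\sum_{l,i}Y_i^{(l)}X_i^{(l)}$.

*Step 1: Initial estimators.* For $k\le m$, set
$$\hat w_k=\langle\hat g^{\rm S},\hat\phi_k\rangle/\hat\lambda_k,\qquad \tilde b_k=\mathbf 1(k\le m_0)\,\langle\hat g,\hat\phi_k\rangle/\hat\lambda_k.$$

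*Step 2: Bias correction.* For each block, let $\hat b_B\in\mathbb R^B$ be the projection of $\hat w_B$ onto the closed ball with center $\tilde b_B$ and radius $\tau_B$.

*Output:* $\hat b$, the projection of $\sum_{k\le m}\hat b_k\hat\phi_k$ onto $\{f:\|f\|\le2c_2\}$, with $c_2$ as in Assumption 3.

Step 2 is block soft thresholding of $\tilde b-\hat w$. Blocks of logarithmic length come from Cai (1999). Confining a source estimate to a target confidence region is an idea used by Cai and Pu (2024). The algorithm depends on the fixed parameters below, but not on $h$ or $(\lambda_k)$.

## 3 Theoretical Properties

Assumption 1 is more restrictive than the design conditions of Hu and Lin, who allow non-Gaussian curves and source-specific eigenvalues. Assumption 2 drops their spacing condition. Assumption 3 weakens their requirement $\beta>\alpha/2+1$.

**Assumption 1.** All curves and errors are independent. The curves are $N(0,K)$ and the errors are $N(0,\sigma^2)$, with $\sigma>0$ fixed.

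**Assumption 2.** For fixed $\alpha>1$ and $c_1\ge1$, we have $c_1^{-1}k^{-\alpha}\le\lambda_k\le c_1k^{-\alpha}$ for all $k$.

**Assumption 3.** For fixed $\beta>1\vee(\alpha/2)$ and $c_2>0$, we have $|b_k|\le c_2k^{-\beta}$ for all $k$. Moreover, $\sum_k|\delta_k^{(l)}|\le h$ for all $l$.

**Assumption 4.** For fixed $A>1$, we have $n\le N\le n^A$, and $n$ exceeds a sufficiently large constant.

For a spectrum $\lambda=(\lambda_k)$, define
$$\mathcal R(\lambda,h)=\inf_{\hat b}\sup\mathbb E\|\hat b-b\|^2.$$
The supremum is over all bases $(\phi_k)$ and slopes satisfying Assumption 3. The estimator may depend on $\lambda$ and $h$.

We first describe how a population eigenfunction spreads over the sample eigenfunctions. For an interval $J\subset(0,\infty)$, let $\hat P_J$ be the spectral projection of $\hat K$ on $J$, and put
$$p_{Jk}=\mathbb E\|\hat P_J\phi_k\|^2,\qquad n_J=\sum_kp_{Jk}.$$
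Thus $n_J$ is the expected number of sample eigenvalues in $J$. The next result needs no decay assumption.

**Proposition 1.** Fix $\varepsilon\in(0,1)$. There are constants $C,M_0$, depending only on $\varepsilon$, with the following property. Let $\hat K$ be formed from $M\ge M_0$ independent $N(0,K)$ curves. Let $u>0$ and an integer $D\ge1$ satisfy $(\operatorname{tr}K/u)^2\vee D\le M^{1-\varepsilon}$, and put $\mathcal N_u=\{k:u/4\le\lambda_k\le8u\}$. Then $[u,2u)$ has a deterministic finite partition into intervals, each labeled *light* or *heavy*, such that:

(a) $n_J\le CD$ for every light $J$;

(b) $\sum_{J\text{ heavy}}(n_J+D)\le C\,\#\{k\in\mathcal N_u:W_k\ge D\}$;

(c) for $k\in\mathcal N_u$, the $i$th largest of the numbers $(p_{Jk})_{J\text{ light}}$ is at most $C/i^2$;

(d) for $k\notin\mathcal N_u$, $\sum_Jp_{Jk}\le C\operatorname{tr}K/(Mu)$.

Parts (a) and (c) say that each $\phi_k$ remains sparse when the sample eigenfunctions are grouped into sets of expected size $O(D)$. Part (b) bounds the exceptional part of the sample spectrum by the number of population eigenvalues in large clusters.

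**Theorem 1 (Lower bound).** Under Assumptions 1–4, for every spectrum $\lambda$, every $M\ge N$ and every $h\ge0$,
$$\mathcal R(\lambda,h)\gtrsim N^{-r}+h^2\wedge\Psi(h).$$
The lower bound $h^2\wedge\Psi(h)$ also holds for estimators that are given $w^{(1)},\dots,w^{(L)}$.

**Theorem 2 (Upper bound).** Under Assumptions 1–4, with $\kappa$ a sufficiently large constant, Algorithm 1 satisfies
$$\mathbb E\|\hat b-b\|^2\lesssim N^{-r}+h^2\wedge n^{-r}\wedge\big\{\Psi(h)+ht_*\sqrt{\log n}\big\}$$
for every spectrum $\lambda$, every $M\ge N$ and every $h\ge0$.

We always have $ht_*\wedge n^{-r}\lesssim\Psi(h)\lesssim n^{-r}$, by (S.1) and (S.2) below. Consequently,
$$N^{-r}+h^2\wedge\Psi(h)\ \lesssim\ \mathcal R(\lambda,h)\ \lesssim\ N^{-r}+\sqrt{\log n}\,\{h^2\wedge\Psi(h)\}.$$
The theorems match up to constants whenever $\Psi(h)\gtrsim h^2\wedge n^{-r}\wedge ht_*\sqrt{\log n}$. Theorem 2 also gives the rate (1) for every spectrum, with no logarithmic loss and no knowledge of $h$.

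To compare with Hu and Lin, fix $\gamma\ge1$. Let $\Lambda_\gamma$ be the set of spectra satisfying Assumption 2 and $\lambda_k-\lambda_{k+1}\ge c_1^{-1}k^{-\alpha-\gamma}$ for all $k$. Their spacing condition is $\gamma=1$. Put $\mathcal R_\gamma(h)=\sup_{\lambda\in\Lambda_\gamma}\mathcal R(\lambda,h)$.

**Corollary 1.** Suppose Assumptions 1–4 hold with $c_1\ge4\vee2^\alpha$. Define
$$\Phi(x)=N^{-r}+h^2\wedge n^{-r}\wedge\Big\{x\,ht_*+\Big(\frac{h^2}{M}\Big)^{\frac{2\beta-1}{2\beta+2\gamma-2}}\Big\}.$$
Then $\Phi(1)\lesssim\mathcal R_\gamma(h)\lesssim\Phi(\sqrt{\log n})$. The lower bound holds at a single spectrum with distinct eigenvalues, which depends only on $\alpha$ and $\gamma$. Moreover:

1. If $M\le n^{(2\gamma-1)/(\alpha+2\beta)}$, then $\mathcal R_\gamma(h)\asymp N^{-r}+h^2\wedge n^{-r}$ for all $h$.
2. If $\gamma\le\beta+\alpha/2$, then $\mathcal R_\gamma(h)$ equals $N^{-r}+h^2\wedge ht_*\wedge n^{-r}$ within a factor of order $\sqrt{\log n}$.
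3. If $\gamma>\beta+\alpha/2$, then $\mathcal R_\gamma(h)$ exceeds the rate in part 2 by a positive power of $n$, for suitable sequences $h$ and $M=N$.

Part 2 improves (1) in our model. When $N\gg n$, transfer helps for $h\ll k_*^{1-\beta}/\sqrt{\log n}$, whereas (1) requires $h\ll k_*^{1/2-\beta}$. Part 1 shows that no improvement of (1) holds uniformly over spectra.

Unlabeled curves can move the problem between these regimes. Take $h^2=n^{-r}$, $N=\lfloor n^A\rfloor$ and $\gamma$ large. With $M=N$, the minimax rate is the target-only rate $n^{-r}$. With $M$ a sufficiently large power of $n$, it is at most of order $N^{-r}+n^{-r}\sqrt{(\log n)/k_*}$.

Formula (2) also covers spectra that satisfy no spacing condition.

**Corollary 2.** Suppose Assumptions 1–4 hold, and fix $\zeta\in(0,1]$. Suppose each $\lambda_k$ has multiplicity $\asymp k^\zeta$ and exceeds the next smaller distinct eigenvalue by at least $ck^{\zeta-1-\alpha}$. Then, for all $h\ge0$ and $M\ge N$,
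$$\mathcal R(\lambda,h)\asymp N^{-r}+h^2\wedge h\,n^{-\frac{\beta-\zeta/2}{\alpha+2\beta}}\wedge n^{-r}.$$

For example, an isotropic field on the two-dimensional sphere with a power-law angular spectrum has such eigenvalues, with $\zeta=1/2$.

## 4 Conclusion

In the Gaussian posterior drift model, the value of an $\ell_1$ contrast depends on the spectrum through the cluster sizes $W_k$. Depending on these sizes, the rate of Hu and Lin can be exactly optimal or polynomially improvable. Our bounds leave a gap of at most order $\sqrt{\log n}$, which arises when small clusters dominate. We have not proved the upper bound for non-Gaussian curves, source-specific eigenvalues, or unknown $\alpha$ and $\beta$.

# Supplementary Material

## Preliminaries on Proofs

The definitions give $t_j\le\{(j/k)\vee(k/j)\}^\beta t_k$ for all $j,k$, and
$$t_k\le t_*,\qquad\sum_kt_k^2\asymp n^{-r},\qquad\sum_{k>m}t_k^2\lesssim N^{-r},\qquad st_B^2\lesssim\sum_{k\in B}t_k^2.\tag{S.1}$$
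Eigenvalues in a cluster differ by a factor of at most 2. By Assumption 2, their indices are comparable, and so are the corresponding $t_k$. In particular, $W_k\le Ck$.

Suppose $p\ge k_*$ is an integer and $W_k\ge V$ for all $k\in[p,2p)$. If $\theta<\sqrt V(2p)^{-\beta}$, all these indices are counted in (2). Hence
$$\Psi(h)\gtrsim h\sqrt V\,p^{-\beta}\wedge p^{1-2\beta}.\tag{S.2}$$
The choice $V=1$, $p=\lceil k_*\rceil$ gives $\Psi(h)\gtrsim ht_*\wedge n^{-r}$.

Let $\Delta=\|\hat K-K\|_{\rm op}$. The Marcinkiewicz–Zygmund inequality for the Hilbert–Schmidt norm and Gaussian moment bounds give
$$(\mathbb E\Delta^p)^{1/p}\le C_p\operatorname{tr}K/\sqrt M,\qquad p\ge2.\tag{S.3}$$
Define the event
$$\mathcal E=\big\{\Delta\le m^{-(\alpha\vee\beta)}/(2c_1s)\big\}.$$
Since $(\alpha\vee\beta)/(\alpha+2\beta)<1/2$, taking $p$ large in (S.3) gives $\mathbb P(\mathcal E^c)\le C/N$. On $\mathcal E$ we have $\Delta\le\lambda_m/2$, so Weyl's inequality gives $\lambda_k/2\le\hat\lambda_k\le3\lambda_k/2$ for $k\le m$.

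The positive eigenvalues of $\hat K$ are almost surely simple. Put $\hat P_B=\sum_{k\in B}\hat\phi_k\otimes\hat\phi_k$ and $\hat Q=\mathrm{Id}-\sum_B\hat P_B$.

We will use *sign symmetry*. If $S\phi_j=\varsigma_j\phi_j$ with $\varsigma_j\in\{\pm1\}$, then $S\hat KS$ has the same law as $\hat K$ and the same value of $\Delta$. Let $\hat P$ be any of $\hat P_B,\hat P_J,\hat Q$. For fixed $f$, the pairs $(\Delta,\|\hat Pf\|)$ and $(\Delta,\|\hat PSf\|)$ therefore have the same law. Averaging over independent uniform signs gives
$$\mathbb E\|\hat Pf\|^2=\sum_j\langle f,\phi_j\rangle^2\,\mathbb E\|\hat P\phi_j\|^2.\tag{S.4}$$
The same identity holds with $\mathbf 1_{\mathcal E}$ inside both expectations.

Finally, we use the following form of Assouad's lemma (see Tsybakov 2009, Lemmas 2.6 and 2.12). Let $(e_k)$ be orthonormal, and let the laws $P_\omega$ be indexed by finitely many signs $\omega_k$. Suppose that $\langle b_\omega,e_k\rangle=\omega_kx_k$ for each signed index $k$, and that $\mathrm{KL}(P_\omega,P_{\omega'})\le C$ whenever $\omega,\omega'$ differ in one sign. Then every estimator satisfies
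$$\max_\omega\mathbb E_\omega\|\hat b-b_\omega\|^2\ge\tfrac14e^{-C}\sum_kx_k^2.\tag{S.5}$$

## Proof of Theorem 1

*Proof of Theorem 1.* Fix a basis $\phi_k=e_k$, and take $b=w^{(l)}=c_2\sum_{m<k\le2m}\omega_kk^{-\beta}e_k$ for all $l$. Changing one sign gives divergence at most $C(N+n)m^{-\alpha-2\beta}\le C$. By (S.5), $\mathcal R(\lambda,h)\gtrsim m^{1-2\beta}\asymp N^{-r}$.

For the second term, let $h>0$ and $\theta=\Psi(h)/(2h)>0$. The set $\mathcal S=\{k:W_kt_k^2>\theta^2\}$ is finite, and (2) gives $\sum_{k\in\mathcal S}t_k^2\ge h\theta$.

Cover each $k\in\mathcal S$ by a cluster of size $W_k$, and pass to a minimal subcover of $\mathcal S$. Order its members by their left endpoints. The odd-numbered members are pairwise disjoint, as are the even-numbered ones. One of these two families, say $(I_j)$, carries at least half of $\sum_{k\in\mathcal S}t_k^2$.

Put $\bar a_j=|I_j|^{1/2}\min_{k\in I_j}t_k$. Since the $t_k$ are comparable within clusters,
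$$\bar a_j\ge c\theta\quad\text{for all }j,\qquad\sum_j\bar a_j^2\ge ch\theta.$$
We apply Lemma S.1 in one of three ways, setting unmentioned $a_j$ to zero.

- If $\sum_j\bar a_j\le h$, take $a_j=\bar a_j$ for all $j$. The risk is at least $ch\theta$.
- If some $\bar a_j\ge h/2$, take $a_j=h/2$ for that $j$. The risk is at least $ch^2$.
- Otherwise, some subfamily has $\sum\bar a_j\in[h/2,h]$. Take $a_j=\bar a_j$ on it. Then $\sum_ja_j^2\ge c\theta h/2$.

In each case, the risk is at least $c\{h^2\wedge\Psi(h)\}$. ∎

**Lemma S.1.** Let $I_1,\dots,I_p$ be disjoint clusters. Suppose that $0\le a_j\le|I_j|^{1/2}\min_{k\in I_j}t_k$ and $\sum_ja_j\le h$. Then $\mathcal R(\lambda,h)\gtrsim\sum_ja_j^2$, even if the source slopes are given.

*Proof.* Fix a basis $(e_k)$ and put $c_0=1\wedge c_2$. All sources will have the same slope $w$, which will not depend on the signs $\omega$. Outside the clusters, set $\phi_k=e_k$ and let $b,w$ have zero coefficients. For a cluster $I$ with amplitude $a$, define the basis and the components $b_I,w_I$ in $E_I=\operatorname{span}(e_k:k\in I)$ as follows.

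If $I=\{k\}$, take $\phi_k=e_k$, $w_I=0$ and $b_I=c_0a\omega_ke_k$.

If $|I|=d+1\ge2$, put $o=\min I$ and $v=d^{-1/2}\sum_{k\in I\setminus\{o\}}\omega_ke_k$. Let $U$ be the rotation of $E_I$ through $\pi/4$ in the plane of $e_o$ and $v$:
$$U=\mathrm{Id}+(2^{-1/2}-1)(e_o\otimes e_o+v\otimes v)+2^{-1/2}(v\otimes e_o-e_o\otimes v).$$
Set $\phi_k=Ue_k$ for $k\in I$, and
$$w_I=-c_0a\,e_o,\qquad b_I=\frac{c_0a}{2}(v-e_o)=\frac{c_0a}{\sqrt2}\,Uv.$$
Then $b_I-w_I=c_0a\,\phi_o/\sqrt2$. Also $b_o=0$, and $|b_k|=c_0a/\sqrt{2d}\le c_2k^{-\beta}$ for the other $k\in I$. Thus Assumption 3 holds for every $\omega$. In the fixed basis, $\langle b,e_k\rangle=c_0a\omega_k/(2\sqrt d)$ for $k\in I\setminus\{o\}$.

Change one sign $\omega_k$ in such a cluster, and mark the new objects with primes. We have $\|v-v'\|=2/\sqrt d$, so $\|U-U'\|_{\rm HS}\le C/\sqrt d$. Let $\underline\lambda=\min_{j\in I}\lambda_j$. The covariance on $E_I$ is
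$$K_I=\underline\lambda\,\mathrm{Id}+U\operatorname{diag}(\lambda_j-\underline\lambda)U^*.$$
The diagonal factor has norm at most $\underline\lambda\sqrt{|I|/M}$, so $\|K_I-K_I'\|_{\rm HS}\le C\underline\lambda/\sqrt M$.

The component of a curve in $E_I^\perp$ is independent of its component in $E_I$, and its law is unchanged. The divergence for one curve is therefore at most the symmetrized divergence on $E_I$, which is
$$\tfrac12\operatorname{tr}\big\{(K_I')^{-1}(K_I-K_I')K_I^{-1}(K_I-K_I')\big\}\le C/M.$$
There are $M+n\le2M$ curves. Given the curves, the source responses have the same law under both parameters. The target responses contribute
$$\frac{n}{2\sigma^2}\langle K(b-b'),b-b'\rangle\le Cn\lambda_ka^2/d\le Cn\lambda_kt_k^2\le C.$$
For a singleton cluster only the target responses contribute, and the same final bound holds. The lemma follows from (S.5). ∎

## Proof of Theorem 2

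Put $w=\sum_l(n_l/N)w^{(l)}$ and $\delta=b-w$. Its coefficients $\delta_k=\langle\delta,\phi_k\rangle$ satisfy $\sum_k|\delta_k|\le h$. Stars denote coefficients in the sample basis, so that $b_k^*=\langle b,\hat\phi_k\rangle$. For $k\le m$,
$$\tilde b_k=b_k^*+Z_k+\rho_k,\qquad\hat w_k=b_k^*-\delta_k^*+\rho_k'.$$
Here $\rho_k'=\langle\hat g^{\rm S}-\hat Kw,\hat\phi_k\rangle/\hat\lambda_k$. For $k\le m_0$,
$$Z_k=\frac{\langle\hat g-Kb,\hat\phi_k\rangle}{\hat\lambda_k},\qquad\rho_k=\frac{\langle(K-\hat K)b,\hat\phi_k\rangle}{\hat\lambda_k},$$
while $Z_k=-b_k^*$ and $\rho_k=0$ for $k>m_0$. Define $\mathcal E'=\mathcal E\cap\{\|Z_B\|\le\tau_B\text{ for all }B\}$.

*Proof of Theorem 2.* Since $\|b\|\le2c_2$, the final projection does not increase the loss and keeps it bounded. By Lemma S.2, the complement of $\mathcal E'$ contributes at most $C/N$.

On $\mathcal E'$, the point $b_B^*+\rho_B$ lies in the ball used in Step 2. Projection onto this ball is a contraction, and the ball has diameter $2\tau_B$. Hence
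$$\|\hat b_B-b_B^*\|\le\|\rho_B\|+\min\big\{2\tau_B,\ \|\hat P_B\delta\|+\|\rho_B\|+\|\rho_B'\|\big\}.$$
The loss is at most $\sum_B\|\hat b_B-b_B^*\|^2+\|\hat Qb\|^2$. Using the first entry of the minimum, (S.1) and Lemma S.3, the risk is at most $Cn^{-r}$ for every $h$. This proves the theorem for $h>1$, because then $h^2\wedge ht_*\ge n^{-r}$.

For $h\le1$, Lemma S.3 gives
$$\mathbb E\|\hat b-b\|^2\lesssim N^{-r}+\Omega,\qquad\Omega=\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_B\big(\|\hat P_B\delta\|^2\wedge st_B^2\big)\Big].$$
Clearly $\Omega\le\|\delta\|^2\le h^2$. For any $\theta>0$, apply Lemma S.4 with $\theta\vee\sqrt s\,t_*$, and then take the infimum over $\theta$. This gives $\Omega\lesssim N^{-r}+\Psi(h)+ht_*\sqrt s$. ∎

**Lemma S.2.** If $\kappa$ is a sufficiently large constant, then $\mathbb P(\mathcal E')\ge1-C/N$.

*Proof.* Put $x=(2A+2)s$, so that $x\le n$.

First let $k_B\le m_0$, and condition on a value of $\hat K$ in $\mathcal E$. For a unit vector $v\in\mathbb R^B$, put $f=\sum_{k\in B}v_k\hat\phi_k/\hat\lambda_k$. Then
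$$\langle Kf,f\rangle\le\langle\hat Kf,f\rangle+\Delta\|f\|^2\le Ck_B^\alpha.$$
The target sample is independent of $\hat K$. Thus $\langle v,Z_B\rangle$ is a centered average of $n$ independent products $Y_i\langle X_i,f\rangle$ of Gaussian variables, each with subexponential norm at most $Ck_B^{\alpha/2}$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,
$$|\langle v,Z_B\rangle|\le Ck_B^{\alpha/2}\sqrt{x/n}\le Ct_B\sqrt x.$$

Now let $B\subset(m_0,m]$, so that $t_B=k_B^{-\beta}$ and $k_B\le2\min B$. By sign symmetry, we may replace $\|Z_B\|$ by $\|T\varsigma\|$. Here $\varsigma$ is an independent sequence of uniform signs, and $T_{kj}=b_j\langle\hat\phi_k,\phi_j\rangle$ for $k\in B$, $j\ge1$.

Columns with $\lambda_j<3\lambda_{\min B}$ have $j\ge ck_B$, so together they have operator norm at most $Ct_B$. For the other columns, $j\le k_B$ and $\lambda_j-\hat\lambda_k\ge\lambda_j/2$ on $\mathcal E$. The identity
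$$(\hat\lambda_k-\lambda_j)\langle\hat\phi_k,\phi_j\rangle=\langle(\hat K-K)\hat\phi_k,\phi_j\rangle$$
bounds their squared Hilbert–Schmidt norm by
$$4s\Delta^2\max_{j\le k_B}b_j^2/\lambda_j^2\le Cm^{-2(\alpha\vee\beta)}k_B^{2(\alpha-\beta)_+}\le Ct_B^2.$$
Hence $\|T\|_{\rm op}\le Ct_B$ on $\mathcal E$. For each unit $v$, Hoeffding's inequality gives $|\langle v,T\varsigma\rangle|\le Ct_B\sqrt x$ with conditional probability at least $1-2e^{-x}$.

In both cases, take a union bound over a $1/2$-net of the unit sphere with at most $5^s$ points. For large $\kappa$,
$$\mathbb P\big(\mathcal E\cap\{\|Z_B\|>\tau_B\}\big)\le2\cdot5^se^{-x}\le2N^{-2}.$$
Summing over the blocks completes the proof. ∎

**Lemma S.3.** We have $\mathbb E[\mathbf 1_{\mathcal E}(\|\rho\|^2+\|\hat Qb\|^2)]\lesssim N^{-r}$. If $h\le1$, then also $\mathbb E[\mathbf 1_{\mathcal E}\|\rho'\|^2]\lesssim N^{-r}$.

*Proof.* On $\mathcal E$, we have $\hat\lambda_k+\lambda_m\le3\hat\lambda_k$ for $k\le m$, and $\|(\hat K+\lambda_m)^{-1}(K+\lambda_m)\|_{\rm op}\le3/2$. So for every $f$,
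$$\sum_{k\le m}\frac{\langle f,\hat\phi_k\rangle^2}{\hat\lambda_k^2}\le9\|(\hat K+\lambda_m)^{-1}f\|^2\le21\sum_j\frac{\langle f,\phi_j\rangle^2}{(\lambda_j+\lambda_m)^2}.$$
Take $f=(K-\hat K)b$ or, when $h\le1$, $f=(\hat g^{\rm S}-Kw)+(K-\hat K)w$. Each summand is a centered average of at least $N$ independent terms, and Gaussian fourth moments give $\mathbb E\langle f,\phi_j\rangle^2\le C\lambda_j/N$. The bounds for $\rho$ and $\rho'$ follow from
$$N^{-1}\sum_j\lambda_j(\lambda_j+\lambda_m)^{-2}\lesssim m^{\alpha+1}/N\asymp N^{-r}.$$

Next, $\|(\hat K-\lambda_j)\phi_j\|\le\Delta$. On $\mathcal E$, this gives $\|\hat Q\phi_j\|\le2\Delta/\lambda_j$ whenever $\lambda_j\ge3\lambda_m$. All other $j$ satisfy $j\ge cm$. By (S.4),
$$\mathbb E[\mathbf 1_{\mathcal E}\|\hat Qb\|^2]\lesssim m^{-2(\alpha\vee\beta)}\sum_{j\le m}j^{2\alpha-2\beta}+\sum_{j\ge cm}j^{-2\beta}\lesssim m^{1-2\beta}\asymp N^{-r}.\qquad∎$$

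**Lemma S.4.** If $h\le1$ and $\theta\ge\sqrt s\,t_*$, then
$$\Omega\lesssim N^{-r}+h\theta+\sum_kt_k^2\,\mathbf 1(W_kt_k^2>\theta^2).$$

*Proof.* Let $u$ range over the integer powers of 2 in $(\lambda_m/4,\,3\lambda_1/2]$, and put $t_{(u)}=t_{\lceil u^{-1/\alpha}\rceil}$. There are constants $C_2,C_3\ge1$ such that $t_{(u)}\le C_2t_k$ and $W_k\le C_3m$ for all $k\in\mathcal N_u$. Set
$$D_u=1+\big\lfloor(C_2^2\theta^2/t_{(u)}^2)\wedge C_3m\big\rfloor.$$
Then $D_ut_{(u)}^2\le C\theta^2$. Also $(\operatorname{tr}K/u)^2\vee D_u\le Cm^{2\alpha}\le M^{1-\varepsilon}$ for a fixed $\varepsilon>0$, because $2\alpha<\alpha+2\beta$. Apply Proposition 1 with $D=D_u$ to each $u$, and write $t_J=t_{(u)}$ for the resulting intervals $J\subset[u,2u)$.

*From blocks to intervals.* On $\mathcal E$, the intervals cover $\hat\lambda_1,\dots,\hat\lambda_m$. Moreover, $t_k\asymp t_J$ if $k\le m$ and $\hat\lambda_k\in J$. Let $\hat n_J$ be the rank of $\hat P_J$. We claim that on $\mathcal E$,
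$$\sum_B\big(\|\hat P_B\delta\|^2\wedge st_B^2\big)\lesssim\sum_J\min\big\{\|\hat P_J\delta\|^2,\ \hat n_Jt_J^2+\theta^2\big\}.$$
Consider an interval $J$ whose minimum is attained by the second entry. By (S.1), the blocks whose eigenvalues all lie in $J$ contribute at most $C\hat n_Jt_J^2$. At most two other blocks have an eigenvalue in $J$, and each contributes at most $st_*^2\le\theta^2$. Blocks meeting no such interval contribute at most the sum of $\|\hat P_J\delta\|^2$ over the remaining intervals. This proves the claim.

Taking expectations and using (S.4),
$$\Omega\lesssim\sum_J\min\Big\{\sum_k\delta_k^2p_{Jk},\ n_Jt_J^2+\theta^2\Big\}.$$

*Heavy intervals.* If $[u,2u)$ contains a heavy interval, then by (b) some $k\in\mathcal N_u$ has $W_k\ge D_u$. Since $W_k\le C_3m$, this forces $D_u>C_2^2\theta^2/t_{(u)}^2$. Hence $\theta^2\le D_ut_{(u)}^2$, and every such $k$ satisfies $W_kt_k^2>\theta^2$. By (b), the heavy intervals in $[u,2u)$ contribute at most
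$$C\sum_{k\in\mathcal N_u}t_k^2\,\mathbf 1(W_kt_k^2>\theta^2).$$

*Light intervals.* By (a), $n_Jt_J^2\le C\theta^2$. For $k\in\mathcal N_u$, part (c) gives
$$\sum_{J\text{ light}}\big(\delta_k^2p_{Jk}\wedge\theta^2\big)\le\int_0^\infty\big(C\delta_k^2x^{-2}\wedge\theta^2\big)\,dx\le C|\delta_k|\theta.$$
The map $y\mapsto y\wedge\theta^2$ is subadditive. Using (d) for $k\notin\mathcal N_u$, the light intervals in $[u,2u)$ therefore contribute at most
$$C\theta\sum_{k\in\mathcal N_u}|\delta_k|+\frac{Ch^2}{Mu}.$$

Each $k$ lies in at most six sets $\mathcal N_u$, and $\sum_u(Mu)^{-1}\lesssim m^\alpha/M\lesssim N^{-r}$. Summing over $u$ proves the lemma. ∎

## Proofs of Proposition 1 and the Corollaries

By scaling, assume $u=1$, and write $\mathcal N=\mathcal N_1$. In this section and the next, $X_1,\dots,X_M$ denote the curves that form $\hat K$. Let $G=(\langle X_i,X_j\rangle/M)_{i,j\le M}$. It has the same positive eigenvalues as $\hat K$.

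Let $\nu$ be the expected empirical spectral distribution of $G$. This is a probability measure with mean $\operatorname{tr}K/M$, which is at most $1/8$ for large $M$. Let $\mu_k$ be the spectral measure of $\hat K$ at $\phi_k$.

For $z=x+i\eta$ with $x\in[1,2]$ and $M^{-1/2}\le\eta\le1$, define
$$q(z)=\int\frac{d\nu(y)}{y-z},\qquad F_k(z)=\int\frac{\eta y}{|y-z|^2}\,d\mu_k(y).$$
For $y\ge0$, we have $y\le|y-z|+3$ and $|y-z|\le y+3$. Together with Jensen's inequality, these give
$$\frac{y}{|y-z|}\le\frac4\eta,\qquad F_k(z)\le\frac4\eta,\qquad\operatorname{Im}q(z)\ge\frac\eta{16}.\tag{S.6}$$

*Proof of Proposition 1.* Let $C_1\ge2$ be a constant to be chosen. For large $M$, choose $\eta\le1$ such that $1/\eta$ is an integer and
$$C_1\sqrt{D/M}\le\eta\le2C_1\sqrt{D/M}.$$
Partition $[1,2)$ into intervals $J=[x_J,x_J+\eta)$. Put $z_J=x_J+i\eta$ and
$$\bar n_J=\eta\sum_k\mathbb EF_k(z_J)=M\eta^2\int\frac{y}{|y-z_J|^2}\,d\nu(y).$$
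Call $J$ light if $\bar n_J\le M\eta^2/8$, and heavy otherwise.

*Part (a).* For $y\in J$, we have $\eta^2y/|y-z_J|^2\ge1/2$. Hence
$$p_{Jk}\le2\eta\,\mathbb EF_k(z_J),\qquad n_J\le2\bar n_J.\tag{S.7}$$
For light $J$, this gives $n_J\le C_1^2D$.

*Part (d).* Gaussian fourth moments give
$$\mathbb E\int(y-\lambda_k)^2d\mu_k(y)=\mathbb E\|(\hat K-K)\phi_k\|^2\le2\lambda_k\operatorname{tr}K/M.$$
If $k\notin\mathcal N$ and $y\in[1/2,4]$, then $|y-\lambda_k|\ge(1\vee\lambda_k)/4$. Therefore
$$\mathbb E\mu_k([1/2,4])\le32(\lambda_k\wedge1)\operatorname{tr}K/M,\tag{S.8}$$
which proves (d).

*Part (b).* Outside $[1/2,4]$, we have $|y-z_J|\ge1/2$. Also $\mathbb E\int y\,d\mu_k=\lambda_k$. By (S.8), the indices outside $\mathcal N$ contribute to $\bar n_J$ at most
$$4\eta^2\operatorname{tr}K+128(\operatorname{tr}K)^2/M\le M\eta^2/32,$$
where the last inequality holds for large $M$.

Call $k\in\mathcal N$ *good* if $W_k<D$, and *bad* otherwise. Every real interval of length $\frac18\sqrt{D/M}$ contains $1/\lambda_k$ for fewer than $D$ good indices. To see this, note that $1/\lambda_k\ge1/8$ on $\mathcal N$. The indices $k\in\mathcal N$ with $1/\lambda_k$ in the interval are consecutive, and their eigenvalue ratio is at most $1+\sqrt{D/M}$. If there are at least $D$ of them, they form a cluster and are all bad.

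Put $H=\operatorname{Im}q(z_J)$. By (S.6), $H\ge\frac18\sqrt{D/M}$. So an interval of length $H$ contains $1/\lambda_k$ for at most $16H\sqrt{MD}$ good indices. Split the line into such intervals and apply Lemma S.5:
$$\eta\sum_{k\text{ good}}\mathbb EF_k(z_J)\le C\eta\sum_{k\text{ good}}\frac{H}{\{\lambda_k^{-1}+\operatorname{Re}q(z_J)\}^2+H^2}\le C\eta\sqrt{MD}\le\frac{C}{C_1}M\eta^2.$$
Here $C$ does not depend on $C_1$. Fix $C_1$ so that the right side is at most $M\eta^2/32$.

For a heavy $J$, the bad indices then supply at least half of $\bar n_J$. Moreover, $\sum_J\eta^2y/|y-z_J|^2\le C$ uniformly in $y\ge0$, so $\sum_J\eta F_k(z_J)\le C$ for each $k$. It follows that
$$\sum_{J\text{ heavy}}\bar n_J\le2\sum_{k\text{ bad}}\sum_J\eta\,\mathbb EF_k(z_J)\le C\,\#\{k\text{ bad}\}.$$
For heavy $J$, both $n_J$ and $D$ are at most $2\bar n_J$. This proves (b).

*Part (c).* Let $z,z'$ correspond to light intervals. We use the identity
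$$\frac{zz'}{(y-z)(y-z')}-1=\frac{yz'}{(y-z)(y-z')}-\frac{y}{y-z'}.$$
By Cauchy–Schwarz and lightness, the $\nu$-integral of the right side has modulus at most $3/8+1/8$. Since $|zz'|\le9$,
$$|q(z)-q(z')|=|z-z'|\,\Big|\int\frac{d\nu(y)}{(y-z)(y-z')}\Big|\ge\frac{|z-z'|}{18}.$$
Also, $|y-z|^{-2}\le4+2y|y-z|^{-2}$ for $y\ge0$, so $\operatorname{Im}q(z)\le5\eta$.

Fix $k\in\mathcal N$, and let $J_0$ minimize $|\lambda_k^{-1}+q(z_J)|$ over the light intervals. For any other light $J$,
$$|\lambda_k^{-1}+q(z_J)|\ge\tfrac12|q(z_J)-q(z_{J_0})|\ge|x_J-x_{J_0}|/36.$$
By (S.7) and Lemma S.5, $p_{Jk}\le C\eta^2/|x_J-x_{J_0}|^2$. The points $x_J$ are $\eta$-separated and $p_{J_0k}\le1$, so (c) follows. ∎

*Proof of Corollary 1.* The case $h=0$ is immediate from the theorems. For $h>0$, put $k_1=(M/h^2)^{1/(2\beta+2\gamma-2)}$. The last term inside the braces in $\Phi$ equals
$$k_1^{1-2\beta}=hk_1^{\gamma-\beta}/\sqrt M.$$

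For the upper bound, let $\lambda\in\Lambda_\gamma$. A cluster $I\ni k$ has relative spread at least $c(|I|-1)k^{-\gamma}$. Hence
$$W_k\le1\vee Ck^{2\gamma}/M.\tag{S.9}$$
If $\gamma\le\beta$, the sum in (2) is empty for $\theta=Ct_*$, because $t_*^2\ge1/M$. If $\gamma>\beta$, take $\theta=t_*+Ck_1^{\gamma-\beta}/\sqrt M$, so that only indices $k>k_1$ are counted. In both cases $\Psi(h)\lesssim ht_*+k_1^{1-2\beta}$, and Theorem 2 applies.

For the lower bound, define
$$\lambda_k=p^{-\alpha}\Big(1-\frac{k-p}{4p^\gamma}\Big),\qquad p\le k<2p,\quad p=1,2,4,\dots.$$
These values lie in $(\frac34p^{-\alpha},p^{-\alpha}]$, and $\lambda_k-\lambda_{k+1}\ge k^{-\alpha-\gamma}/4$ for all $k$. Thus $\lambda\in\Lambda_\gamma$. Any $V=1\vee\lfloor p\wedge(p^{2\gamma}/M)\rfloor$ consecutive indices in $[p,2p)$ form a cluster.

Let $p$ be the least power of 2 with $p\ge k_*\vee k_1$. By (S.2),
$$\Psi(h)\gtrsim hp^{1/2-\beta}\wedge\frac{hp^{\gamma-\beta}}{\sqrt M}\wedge p^{1-2\beta}\ge h^2\wedge p^{1-2\beta}\asymp h^2\wedge n^{-r}\wedge k_1^{1-2\beta}.$$
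Combining this with $\Psi(h)\gtrsim ht_*\wedge n^{-r}$ and Theorem 1 gives $\mathcal R(\lambda,h)\gtrsim\Phi(1)$.

For part 1, the condition on $M$ gives $k_1^{1-2\beta}\ge n^{-r}$ at $h^2=n^{-r}$. As a function of $h^2$, the quantity $k_1^{1-2\beta}$ is a power with exponent in $(0,1)$. It is therefore at least $h^2\wedge n^{-r}$ for all $h$.

For part 2, (S.9) gives $W_k\le C$ for $k\le m$. Taking $\theta=Ct_*$ yields $\Psi(h)\lesssim ht_*+N^{-r}$. The matching lower bound follows from (S.2).

For part 3, the classes $\Lambda_\gamma$ increase with $\gamma$, so we may assume $\gamma<\beta+(\alpha+1)/2$. Take $M=N=\lceil n^{1+2\epsilon}\rceil$ with $\epsilon>0$ small, and choose $h$ so that $k_1=k_*^{1+\epsilon}$. Then $k_1^{1-2\beta}=n^{-(1+\epsilon)r}$. The ratios
$$\frac{h^2}{k_1^{1-2\beta}}=Mk_1^{1-2\gamma},\qquad\frac{ht_*}{k_1^{1-2\beta}}=\sqrt M\,k_1^{\beta-\gamma}t_*$$
have the order of powers of $k_*$. As $\epsilon\to0$, their exponents tend to $\alpha+2\beta+1-2\gamma>0$ and $\alpha/2+\beta-\gamma<0$. For small fixed $\epsilon$, we get $\Phi(1)\asymp n^{-(1+\epsilon)r}$, which exceeds $N^{-r}+ht_*$ by a power of $n$. ∎

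*Proof of Corollary 2.* Equal eigenvalues form a cluster, so $W_k\gtrsim k^\zeta$. By (S.2), $\Psi(h)\gtrsim hk_*^{\zeta/2}t_*\wedge n^{-r}$.

Suppose a cluster containing some $k\le m$ has $j\ge2$ distinct eigenvalues. Its size is at most $Cjk^\zeta$, and its relative spread is at least $cjk^{\zeta-1}$. This forces $j\le Cm^2/M$, which is impossible for large $n$. Hence $W_k\lesssim k^\zeta$ for $k\le m$.

Taking $\theta=Ck_*^{\zeta/2}t_*$ gives $\Psi(h)\lesssim hk_*^{\zeta/2}t_*+N^{-r}$. Since $k_*^\zeta\gtrsim\log n$, Theorems 1 and 2 match. ∎

## Auxiliary Lemma and Proof

The proof below combines the leave-one-out resolvent method (Silverstein and Bai 1995) with the Gaussian Poincaré inequality (see Pastur and Shcherbina 2011). It never solves the self-consistent equation for $q$, and so it needs no regularity of the spectrum.

**Lemma S.5.** Suppose $(\operatorname{tr}K)^2\le M^{1-\varepsilon}$ and $M$ is large. For $k\in\mathcal N$ and $z=x+i\eta$ with $x\in[1,2]$ and $M^{-1/2}\le\eta\le1$,
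$$\mathbb EF_k(z)\le C\,\frac{\operatorname{Im}q(z)}{|\lambda_k^{-1}+q(z)|^2},$$
where $C$ depends only on $\varepsilon$.

*Proof.* Define $\mathsf Xf=M^{-1/2}(\langle X_i,f\rangle)_{i\le M}$, so that $\hat K=\mathsf X^*\mathsf X$ and $G=\mathsf X\mathsf X^*$. We have $\mathsf X\phi_j=\sqrt{\lambda_j/M}\,g_j$, where the $g_j$ are independent standard Gaussian vectors in $\mathbb R^M$. Write $q=q(z)$, and put
$$R=(G-z)^{-1},\qquad R_k=\big(G-\lambda_kg_kg_k^{\rm T}/M-z\big)^{-1},\qquad q_k=g_k^{\rm T}R_kg_k/M.$$
The Sherman–Morrison formula gives
$$\int\frac{y}{y-z}\,d\mu_k(y)=\frac{\lambda_k}{M}g_k^{\rm T}Rg_k=1-\frac1{1+\lambda_kq_k}.$$
Taking imaginary parts,
$$F_k(z)=\frac{\lambda_k^{-1}\operatorname{Im}q_k}{|\lambda_k^{-1}+q_k|^2}.\tag{S.10}$$

We claim that
$$\mathbb E|q_k-q|^2\le C\eta\operatorname{Im}q.\tag{S.11}$$
We compare, in turn, $q_k$, $\operatorname{tr}R_k/M$, $\operatorname{tr}R/M$ and $q=\mathbb E\operatorname{tr}R/M$.

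The rank-one resolvent inequality gives $|\operatorname{tr}R-\operatorname{tr}R_k|/M\le1/(M\eta)\le\eta$. Since $g_k$ is independent of $R_k$ and $\|R_k\|_{\rm HS}^2=\operatorname{Im}\operatorname{tr}R_k/\eta$,
$$\mathbb E\Big|q_k-\frac{\operatorname{tr}R_k}{M}\Big|^2=\frac{2\,\mathbb E\|R_k\|_{\rm HS}^2}{M^2}\le\frac{2(\operatorname{Im}q+\eta)}{M\eta}\le2\eta(\operatorname{Im}q+\eta).$$

For the last comparison, $\nabla_{g_j}\operatorname{tr}R=-2\lambda_jR^2g_j/M$. The inequality $K\preceq\hat K+\Delta\,\mathrm{Id}$ gives $\mathsf XK\mathsf X^*\preceq G^2+\Delta G$. By (S.6),
$$\sum_j\|\nabla_{g_j}\operatorname{tr}R\|^2=\frac4M\operatorname{tr}\big\{R^2\,\mathsf XK\mathsf X^*(R^*)^2\big\}\le\frac{64(1+\Delta)}{M\eta^2}\|R\|_{\rm HS}^2.$$
We have $\mathbb E\|R\|_{\rm HS}^2=M\operatorname{Im}q/\eta\ge M/16$, and $\|R\|_{\rm HS}^2\le M/\eta^2\le M^2$ always. Taking $p\ge2/\varepsilon$ in (S.3) gives $\mathbb E[\Delta\mathbf 1(\Delta>1)]\le C/M$. Therefore
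$$\mathbb E\big[(1+\Delta)\|R\|_{\rm HS}^2\big]\le CM\operatorname{Im}q/\eta.$$
The Gaussian Poincaré inequality now yields
$$\mathbb E\Big|\frac{\operatorname{tr}R}{M}-q\Big|^2\le\frac{C\operatorname{Im}q}{M^2\eta^3}\le C\eta\operatorname{Im}q.$$
Since $\eta\le16\operatorname{Im}q$, these three bounds prove (S.11).

Put $d=|\lambda_k^{-1}+q|$, and recall that $\lambda_k^{-1}\le4$. On the event $|q_k-q|\le d/2$, (S.10) gives
$$F_k(z)\le16\,(\operatorname{Im}q+|q_k-q|)/d^2.$$
By (S.11) and (S.6), the right side has expectation at most $C\operatorname{Im}q/d^2$. By Chebyshev's inequality, the complementary event has probability at most $C\eta\operatorname{Im}q/d^2$, and on it $F_k(z)\le4/\eta$. Adding the two contributions proves the lemma. ∎
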